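# Causal ordering without coordinates and the identification of perfect adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal ordering algorithm can certify perfect adaptation from the structure of a set of equilibrium equations, but what it detects depends on the variables in which they are written. We show that analytic equations with separate parameters have a unique finest causal ordering. It is attained by a local change of variables that does not involve the parameters, and it detects every robust perfect adaptation of every analytic function of the state. This ordering and its variables can be recovered from equilibrium distributions, using one generic soft intervention per equation. The equations may be unknown and contain feedback, and the state may be measured through an unknown invertible nonlinear map. Finally, we study networks of conversion reactions, whose equations share parameters. Linear combinations of equations and monomial substitutions reveal all perfect adaptation, for all power-law kinetics, if and only if the network has no $K_4$ minor.

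## 1 Introduction

A causal graph is drawn after the variables have been chosen, and it depends on that choice. For a system at equilibrium the choice is often arbitrary. A ratio of two concentrations is as good a variable as either concentration, and an instrument may report neither. It is therefore natural to ask whether such a system has a causal structure of its own, and whether data can reveal it.

*Perfect adaptation* makes this question concrete. A quantity adapts perfectly if a lasting change of an input disturbs it only temporarily. Blom and Mooij [1] gave a sufficient condition for this in terms of Simon's causal ordering [2]. They also found two adapting systems that their condition misses. One becomes visible after adding two equations, and the other after replacing a concentration by a ratio. They left open how to treat such systems in general, and how to discover causal structure through nonlinear changes of variables.

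We answer both questions for analytic models in which each equation has its own parameters. Theorem 1 constructs variables in which the causal ordering is as fine as possible. In these variables, the equilibrium condition of Blom and Mooij is necessary as well as sufficient. Theorem 2 recovers the ordering and the variables from equilibrium data, without knowledge of the equations. Theorem 3 concerns conversion networks, where one rate occurs in two equations. It determines exactly for which networks the two manipulations of [1] are enough. The obstruction is a Wheatstone bridge, which supports an adaptation mechanism that neither manipulation can expose.

## 2 Background

We recall the causal ordering algorithm in Section 2.1 and discuss earlier results in Section 2.2.

### 2.1 Causal ordering

Consider $n$ equations in $n$ variables, and join each equation to the variables it contains. Given a perfect matching of this bipartite graph, direct the matched edges towards the variables and all other edges towards the equations. The *causal ordering graph* records which variables can be reached from which equations. This does not depend on the matching [3].

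A set $S$ of equations is *self-contained* if its members together contain exactly $|S|$ variables. Two facts follow directly from the construction. The equations from which a given variable can be reached form a self-contained set. A variable of a self-contained set cannot be reached from an equation outside it.

Theorem 1 of [1] infers perfect adaptation when the input reaches a variable in the graph of the differential equations but not in that of the equilibrium equations. It assumes that the system equilibrates and that directed paths produce transient responses. A path of the first kind is necessary for any response, by uniqueness of solutions of differential equations. We therefore concentrate on the second condition. We call a quantity *insensitive* to an input if its equilibrium value does not depend on that input, whatever the parameter values. Robust perfect adaptation is insensitivity together with a transient response.

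### 2.2 Related work

Ma et al. [5] found two classes of adapting three-node networks, based on negative feedback and on incoherent feed-forward loops. Araujo and Liotta extended this modular description to larger networks, and later gave an algebraic test for mass-action kinetics [6]. Hirono, Gupta and Khammash [7] characterized the adaptation that holds for *all* kinetics, by proving the converse of the law of localization [8]. That characterization excludes feed-forward adaptation which relies on the form of the rate laws. Particular cases of the latter are analysed in [1, 9, 10]. Theorem 1 applies to any given analytic rate laws.

The linear algebra behind our Lemma 1 is a form of Rado's theorem [11]. Closely related arguments give canonical block triangular forms of matrices [12] and the transitivity of flux influences [13]. Our contribution is to show that the resulting subspaces integrate to nonlinear variables that do not depend on the parameters.

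For mass-action networks, Shinar and Feinberg [14] gave a sufficient structural condition for concentration robustness. Feliu, Henriksson and Pascual-Escudero [15] gave a Jacobian rank criterion, a version of which is our starting point in Appendix C. When no rate is shared, Theorem 3 is close to the theory of essential subsystems of generic polynomial equations [16].

In causal representation learning with a known acyclic graph, one soft intervention per node identifies the latent variables up to their ancestors [17]. We take the use of density ratios from this literature. For unknown graphs, the results we know of assume acyclicity together with restricted mixing, perfect interventions, or several environments per node [18, 19, 20]. Structure learning for bipartite causal models is listed as future work in [4]. Our genericity argument interpolates between models, following Boeken, Forré and Mooij [21].

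## 3 The canonical causal ordering

We start with an example, state our assumptions, and then define an ordering of the equations that does not depend on the choice of variables.

### 3.1 Example

The incoherent feed-forward loop of [5], in the approximation used in [1], is

$$
\begin{aligned}
\dot X_A&=Ik_1\frac{1-X_A}{K_1+1-X_A}-k_2\frac{X_A}{K_2+X_A},\\
\dot X_B&=k_3X_A-k_4X_B,\\
\dot X_C&=k_5X_A\frac{1-X_C}{K_5+1-X_C}-k_6X_B\frac{X_C}{K_6+X_C}.
\end{aligned}
$$

The input $I$ reaches every variable in the equilibrium causal ordering graph. After division by $X_A$, however, the last two equilibrium equations contain only $X_B/X_A$ and $X_C$. Hence $X_C$ is insensitive to $I$.

This structure can be found without guessing the ratio. Take two parameter vectors with the same equilibrium, and let $J$ and $J'$ be their Jacobians. Then

$$
J'J^{-1}=\begin{pmatrix}*&0&0\\0&*&0\\0&*&*\end{pmatrix}.
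$$

A change of variables multiplies $J$ and $J'$ on the right by the same matrix, so it leaves $J'J^{-1}$ unchanged. The zeros of this invariant matrix display the hidden ordering.

### 3.2 Existence and uniqueness of solutions

We consider equilibrium equations

$$f_i(x,\theta_i)=0,\qquad i\in F=\{1,\dots,n\}.$$

The state $x$ lies in an open set $\mathcal X\subseteq\mathbb R^n$. The parameters $\theta_i$ lie in a connected open set $\Theta_i\subseteq\mathbb R^{d_i}$ of any dimension. Each $f_i$ is real analytic, and we write $\Theta=\prod_i\Theta_i$.

**Assumption 1.**

1. For each $\theta\in\Theta$ there is exactly one solution $\Phi(\theta)\in\mathcal X$, and $J(\theta)=D_xf(\Phi(\theta),\theta)$ is invertible.
2. For each $x\in\mathcal X$ and $i\in F$, the set $\Theta_i(x)=\{\theta_i:f_i(x,\theta_i)=0\}$ is nonempty and connected, and $\nabla_{\theta_i}f_i\ne0$ on it.

Then $\Phi$ is an analytic submersion onto $\mathcal X$, with fibres $\Phi^{-1}(x)=\prod_i\Theta_i(x)$. The example satisfies Assumption 1 on $(0,1)\times(0,\infty)\times(0,1)$, with all positive parameter values allowed.

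The assumption always holds near a solution at which $J$ is invertible and all $\nabla_{\theta_i}f_i$ are nonzero. To see this, take small balls $\Theta_i$ and put $\mathcal X=\Phi(\Theta)$. Each $\Theta_i(x)$ is part of a graph over $d_i-1$ coordinates. The squared distance to the centre of the ball is convex in those coordinates, so $\Theta_i(x)$ is connected.

A parameter that occurs in several equations can be made a variable, with an equation that fixes its value. Equations without parameters can be eliminated locally. The change of variables constructed below may then involve the shared parameters, a point to which we return in Section 5.

An *observable* is an analytic function $h:\mathcal X\to\mathbb R$. With the row vector $s(\theta)=dh(\Phi(\theta))J(\theta)^{-1}$, implicit differentiation gives

$$\nabla_{\theta_j}(h\circ\Phi)=-s_j\,\nabla_{\theta_j}f_j.\tag{1}$$

We say that $h$ is *insensitive to equation $j$* if $s_j\equiv0$, that is, if $h\circ\Phi$ does not depend on $\theta_j$.

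Suppose that the input $I$ is a coordinate of $\theta_j$ and that $\partial_If_j$ does not vanish at all equilibria. If $\partial_I(h\circ\Phi)=0$ on a set of positive measure, then (1) and analyticity give $s_j\equiv0$. Our definition thus covers all adaptation that does not require the parameters to lie in a null set.

### 3.3 Closed sets of equations

Let $\Omega$ be the set of pairs $(\theta',\theta)$ with $\Phi(\theta')=\Phi(\theta)$. Let $\Omega_k\subseteq\Omega$ consist of the pairs that differ at most in their $k$th block. These sets are connected analytic manifolds, because each projects onto $\Theta$ by a submersion with connected fibres. Define

$$R(\theta',\theta)=J(\theta')J(\theta)^{-1},\qquad j\preceq i\iff R_{ij}\not\equiv0\text{ on }\Omega.$$

By analyticity, the zero pattern of $R$ at almost any single pair determines $\preceq$. Row $i$ of $R$ depends on $\theta'$ only through $\theta_i'$, so $j\preceq i$ can also be tested on $\Omega_i$.

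Write $\mathrm{an}(i)=\{j:j\preceq i\}$, and note that $i\in\mathrm{an}(i)$. Call $S\subseteq F$ *closed* if $\mathrm{an}(i)\subseteq S$ for all $i\in S$. Equivalently, for each $x$, the rows of $J(\theta)$ indexed by $S$ span the same space $W_S(x)$ for all $\theta\in\Phi^{-1}(x)$.

**Lemma 1.** *For every observable, the set of equations to which it is sensitive is closed. Moreover, $\preceq$ is transitive.*

*Proof.* On $\Omega_k$ we have $s(\theta)=s(\theta')R(\theta',\theta)$, and $R$ equals the identity matrix outside row $k$. For $j\ne k$ this gives

$$s_j(\theta)=s_j(\theta')+s_k(\theta')R_{kj}(\theta',\theta).\tag{2}$$

Suppose that $s_j\equiv0$ and $s_k\not\equiv0$. The product in (2) then vanishes on the connected analytic manifold $\Omega_k$, while its first factor does not vanish identically. Hence $R_{kj}\equiv0$, which proves the first claim.

For the second, replace $dh$ by row $i$ of $J(\theta'')$, where $\theta''$ is a third parameter vector with the same equilibrium. Then $s(\theta)$ is row $i$ of $R(\theta'',\theta)$. The triples again form a connected analytic manifold, and the same argument shows that $\mathrm{an}(i)$ is closed. ∎

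We call the preorder $\preceq$ the *canonical causal ordering*. Its equivalence classes are the feedback clusters that no change of variables can remove, as Theorem 1 will show.

For closed $S$, an *$S$-leaf* is a set of the form

$$\Lambda(\theta_S)=\{x\in\mathcal X:f_i(x,\theta_i)=0\text{ for all }i\in S\}.$$

**Lemma 2.** *The $S$-leaves partition $\mathcal X$. They are the maximal connected integral manifolds of the annihilator of $W_S$. For any fixed $\theta^\circ\in\Theta$, the formula*

$$\pi_S(\Phi(\theta))=\Phi(\theta_S,\theta^\circ_{F\setminus S})\tag{3}$$

*defines an analytic map $\pi_S:\mathcal X\to\mathcal X$ whose fibres are the $S$-leaves.*

*Proof.* Every $\Theta_i(x)$ is nonempty, so $\Lambda(\theta_S)=\Phi(\{\theta_S\}\times\Theta_{F\setminus S})$. Thus the leaves are connected and cover $\mathcal X$. Each is a closed submanifold whose tangent space at $x$ is the annihilator of $W_S(x)$. Local sections of $\Phi$ show that $W_S$ is analytic.

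Integral manifolds through a common point coincide near that point. The intersection of two leaves is therefore open and closed in both, so they are equal or disjoint. For the same reason, every connected integral manifold lies in a single leaf.

The right-hand side of (3) is the unique point on the leaf through $\Phi(\theta)$ that solves the equations outside $S$ at $\theta^\circ$. It depends only on that leaf and determines it. Analyticity follows by using a local section of $\Phi$. ∎

Thus $\pi_S(x)$ is the equilibrium obtained by resetting all mechanisms outside $S$ to their reference values. For closed $S$, this counterfactual state is determined by the actual state, even though the parameters need not be.

## 4 Identification of perfect adaptation

Section 4.1 shows that the canonical ordering detects all insensitivity in a given model. Section 4.2 shows how to learn it when the model is unknown.

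### 4.1 Identification via causal ordering

**Theorem 1.** *Let Assumption 1 hold. Every $x^\circ\in\mathcal X$ has a neighbourhood $U$ with analytic coordinates $y_1,\dots,y_n$, not depending on the parameters, such that the following hold.*

1. *On $U\times\Theta_i$ we have $f_i=\mu_i(y,\theta_i)\,\tilde f_i(y_{\mathrm{an}(i)},\theta_i)$, with $\mu_i$ analytic and nowhere zero. In the causal ordering graph of the equations $\tilde f_i=0$, equation $j$ reaches $y_i$ if and only if $j\preceq i$.*
2. *An observable $h$ is insensitive to equation $j$ if and only if, on $U$, it is a function of the variables that $j$ does not reach. In that case, if $dh(x^\circ)\ne0$, one of those variables can be replaced by $h$ near $x^\circ$, and $j$ does not reach $h$ in the resulting graph.*
3. *No other choice of variables gives a finer ordering. If a set $S$ becomes self-contained after a smooth parameter-free local change of variables and multiplication of the equations by smooth nonvanishing functions, then $S$ is closed, and the differentials of its variables span $W_S$.*

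*Proof.* See Appendix A. ∎

Taking $h=X_v$ in part 2 gives a converse to the criterion of Blom and Mooij. Whenever a variable adapts robustly, causal ordering detects it in suitable variables. Part 3 shows that the variables belonging to each closed set are unique up to a local invertible transformation. At equilibrium, integral feedback and incoherent feed-forward control are therefore instances of one structure, a self-contained subsystem that excludes the input.

For the usual models in systems biology, the new variables can be read off from the equations.

**Corollary 1.** *Suppose that $f_i=\sum_ek_{ie}\varphi_{ie}(x,\kappa_i)$, where $\theta_i=(k_i,\kappa_i)$, the rate constants $k_{ie}$ range freely over $(0,\infty)$, and the $\varphi_{ie}$ are nowhere zero. Then $S$ is closed if and only if, at each $x$, the differentials of the ratios $\varphi_{ie}/\varphi_{ie'}$, over all $i\in S$ and all $\kappa_i$, span a space of dimension $|S|$. In that case $|S|$ of these ratios, at fixed values of the $\kappa_i$, can serve locally as the variables of $S$.*

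*Proof.* Fix $x$ and $\kappa_i$. As $k_i$ ranges over the solutions of $f_i=0$, the vector $w_e=k_{ie}\varphi_{ie}$ fills a nonempty open subset of the hyperplane $\sum_ew_e=0$. Since $d_xf_i=\sum_ew_e\,d\log|\varphi_{ie}|$, these gradients span the same space as the differentials of the ratios. ∎

In the example, the ratios in the last two equations are functions of $X_B/X_A$ and $X_C$. This recovers the substitution found by hand in [1].

### 4.2 Identification from data

Now let the $\theta_i$ be independent across equations, and let $X=\Phi(\theta)$. An *experiment* is a tuple $q=(q_i,q_i')_{i\in F}$ of positive probability densities. In the baseline regime, $\theta_i$ has density $q_i$. In regime $i$, a soft intervention replaces $q_i$ by $q_i'$. Let $P_0,P_1,\dots,P_n$ be the resulting laws of $X$, and define

$$r_i=\frac{dP_i}{d(P_0+P_i)},\qquad D_{ij}=\int r_i\,dP_j-\int r_i\,dP_0.\tag{4}$$

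Here $r_i$ is the score of the optimal classifier between regime $i$ and the baseline. The number $D_{ij}$ measures how intervention $j$ shifts its mean.

Neither the scores nor the $D_{ij}$ change if we observe $g(X)$ for an unknown injective Borel map $g$. The targets need not be known either, since we can number the equations by the regimes.

We call an experiment *faithful* if $D_{ij}\ne0$ whenever $j\preceq i$ and $j\ne i$. Fix any $x^\circ\in\mathcal X$. We call an experiment *smooth* if $X$ has a $C^1$ density near $x^\circ$ whenever each $\theta_k$ is drawn from $q_k$, from $q_k'$, or from a smooth density with compact support.

**Theorem 2.** *Let Assumption 1 hold.*

1. *In every experiment, $r_i$ is almost everywhere a function of $\pi_{\mathrm{an}(i)}$, and $D_{ij}=0$ unless $j\preceq i$.*
2. *The faithful experiments form an open and dense set in total variation.*
3. *There is a tuple $q^*$ of densities with the following property. For every experiment $q$ and all but countably many $t\in(0,1)$, the experiment $(1-t)q+tq^*$ is faithful and, if $q$ is smooth, its score map $r=(r_1,\dots,r_n)$ has an invertible Jacobian at $x^\circ$.*

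*Proof.* See Appendix B. ∎

Only the densities have to be generic. The equations are fixed and may contain cancellations such as the one in Section 3.1. The resulting procedure is to train $n$ classifiers and read the canonical ordering from the zeros of $D$. The scores supply the variables as well.

**Corollary 2.** *Consider a smooth faithful experiment for which $r$ has an invertible Jacobian at $x^\circ$. For every closed $S$, the differentials $dr_i$, $i\in S$, span $W_S$ near $x^\circ$.*

*Suppose that a second model on $\mathcal X$ satisfies Assumption 1 and produces the same $P_0,\dots,P_n$ in some experiment. Then each of its closed sets is closed in the first model and has the same leaves throughout $\mathcal X$. If the second experiment is also faithful, the two models have the same canonical ordering and the same insensitive observables.*

*Proof.* In the coordinates of Theorem 1, $r_i$ is $C^1$ and almost everywhere equal to a function of $y_{\mathrm{an}(i)}$. Hence $dr_i\in W_S$ for $i\in S$, and counting dimensions gives the first claim.

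If $S$ is closed in the second model, then $D_{ij}=0$ for $i\in S$ and $j\notin S$. By faithfulness, $S$ is closed in the first. The preceding argument applies to both models, so their spaces $W_S$ agree near $x^\circ$. By analyticity they agree everywhere, and Lemma 2 shows that the leaves coincide.

If both experiments are faithful, $D$ determines both orderings. Finally, an observable is insensitive to $j$ exactly when it is constant on the leaves of the largest closed set that omits $j$ (Appendix A). ∎

An unknown analytic diffeomorphism of the state can be absorbed into the equations, so the corollary covers nonlinear measurements.

## 5 Perfect adaptation in reaction networks

In a reaction network, one rate constant occurs in several equations. Making all shared constants into variables renders Theorem 1 uninformative. Here we ask when it suffices to combine equations and to transform the concentrations and inputs alone.

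### 5.1 Dynamical model

A *conversion network* is a strongly connected directed multigraph $H$ on $\{\varnothing,1,\dots,n\}$. Each edge converts one species into another, or produces or degrades a species. The vector $x$ collects the positive concentrations $X_1,\dots,X_n$ and one or more positive inputs. Edge $e$ has the power-law rate $w_e=k_ex^{a_e}$, with its own constant $k_e>0$. The exponent vectors $a_e$ are fixed but arbitrary, so any species may catalyse or inhibit any reaction. The dynamics are

$$\dot X_i=\sum_{e\text{ into }i}w_e-\sum_{e\text{ out of }i}w_e.\tag{5}$$

The kinetics are *regular* if, for some rate constants, (5) has a positive equilibrium with invertible Jacobian. A species $X_o$ is *insensitive* if its derivatives with respect to the inputs vanish at all such equilibria.

A *rewriting reveals* this if $d$ independent linear combinations of the equilibrium equations, each multiplied by a nonvanishing function, contain only $d$ variables after a local change of the variables $x$, one of these being $X_o$. The coefficients and the new variables may depend smoothly on $x$, but not on the rate constants. These $d$ equations are self-contained, so the equations that set the inputs do not reach $X_o$.

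The rewriting is *elementary* if the coefficients are constant and the multipliers and new variables are monomials with real exponents. These are the two kinds of manipulation used in [1].

### 5.2 Adaptation in a Wheatstone bridge

Consider three species $A,B,Y$, an input $I$, and the following reactions, all at most bimolecular.

| $e$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Edge | $\varnothing\to B$ | $B\to A$ | $A\to\varnothing$ | $A\to Y$ | $B\to Y$ | $Y\to\varnothing$ |
| Rate $w_e$ | $k_1I$ | $k_2IB$ | $k_3IA$ | $k_4AB$ | $k_5B$ | $k_6AY$ |

The underlying graph is $K_4$. In the order $B,A,Y$ the system is triangular, and each equation is linear in its own variable with a negative coefficient. It therefore has a unique positive equilibrium, which has an invertible Jacobian and attracts all positive trajectories.

At equilibrium, $w_1=w_2+w_5$, $w_2=w_3+w_4$ and $w_6=w_4+w_5$. These relations imply Ptolemy's identity

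$$w_2w_6=w_1w_4+w_3w_5,\tag{6}$$

which also underlies the non-local resonance component of the braid arrangement [22]. Dividing (6) by $IAB$ gives

$$Y=\frac{k_1k_4+k_3k_5}{k_2k_6}.$$

Immediately after a step $\Delta I$ from equilibrium, $\ddot Y=(\Delta I/I)\,w_5(w_6/B-w_4/A)$, which is generically nonzero. Hence $Y$ adapts perfectly and robustly. The proof of the next theorem shows that no rewriting reveals this.

### 5.3 When rewriting suffices

**Theorem 3.** *Let $H$ be a conversion network.*

1. *If the underlying graph of $H$ has no $K_4$ minor, then for all regular power-law kinetics, every insensitive species is revealed by an elementary rewriting.*
2. *If it has a $K_4$ minor, then some regular power-law kinetics has an insensitive species that no rewriting reveals, elementary or not.*

*Proof.* See Appendix C. ∎

The condition concerns only the conversions, and places no restriction on the regulatory interactions. For example, part 1 covers the enzyme reaction of [1] if we drop the redundant equation for the free enzyme and treat its concentration as a further input. The conversion graph is then a cycle with one doubled edge.

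## 6 Discussion and conclusion

Equilibrium equations with separate parameters have a causal ordering that does not depend on a choice of variables. This ordering accounts for all robust perfect adaptation, and generic soft interventions identify it together with its variables. For conversion networks with power-law kinetics, two elementary manipulations are always enough unless the network contains a Wheatstone bridge.

Our results have several limits. The ordering and its leaves are global, but the coordinates in Theorem 1 are local. As in [1], convergence to equilibrium is assumed. Theorem 2 concerns exact distributions and needs measurements that determine the whole state. It identifies insensitivity, and says nothing about transient responses or the structure inside a feedback cluster. It remains open to allow unmeasured variables, and to extend Theorem 3 to arbitrary stoichiometry.

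## References

1. T. Blom, J. M. Mooij. Causality and independence in perfectly adapted dynamical systems. *J. Causal Inference* 11, 2023. arXiv:2101.11885.
2. H. A. Simon. Causal ordering and identifiability. In *Studies in Econometric Method*, 1953.
3. T. Blom, M. M. van Diepen, J. M. Mooij. Conditional independences and causal relations implied by sets of equations. *JMLR* 22, 2021.
4. J. M. Mooij. Causal reasoning with bipartite graphical causal models. arXiv:2608.19831.
5. W. Ma, A. Trusina, H. El-Samad, W. A. Lim, C. Tang. Defining network topologies that can achieve biochemical adaptation. *Cell* 138, 2009.
6. R. P. Araujo, L. A. Liotta. The topological requirements for robust perfect adaptation in networks of any size. *Nat. Commun.* 9, 2018; Universal structures for adaptation in biochemical reaction networks. *Nat. Commun.* 14, 2023.
7. Y. Hirono, A. Gupta, M. Khammash. Complete characterization of robust perfect adaptation in biochemical reaction networks. arXiv:2307.07444.
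8. T. Okada, A. Mochizuki. Law of localization in chemical reaction networks. *Phys. Rev. Lett.* 117, 2016.
9. P. Y. Yu, E. D. Sontag. On non-monotonic steady state response curves. arXiv:2610.04029.
10. S. Desai, M. Parimi, N. Singh. Perfect adaptation, fluctuations and causal ordering: Regime 2b for nonlinear dynamical systems. arXiv:2612.37209.
11. R. Rado. A theorem on independence relations. *Quart. J. Math.* 13, 1942.
12. K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.
13. B. Brehm, B. Fiedler. Sensitivity of chemical reaction networks: a structural approach. 3. Regular multimolecular systems. *Math. Methods Appl. Sci.* 41, 2018.
14. G. Shinar, M. Feinberg. Structural sources of robustness in biochemical reaction networks. *Science* 327, 2010.
15. E. Feliu, O. Henriksson, B. Pascual-Escudero. The generic geometry of steady state varieties. Preprint, 2024.
16. B. Sturmfels. On the Newton polytope of the resultant. *J. Algebraic Combin.* 3, 1994.
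17. L. Wendong et al. Causal component analysis. *NeurIPS*, 2023.
18. J. von Kügelgen et al. Nonparametric identifiability of causal representations from unknown interventions. *NeurIPS*, 2023.
19. B. Varıcı et al. Score-based causal representation learning: linear and general transformations. *JMLR* 26, 2025.
20. J. Jin, V. Syrgkanis. Learning causal representations from general environments: identifiability and intrinsic ambiguity. Preprint, 2023.
21. P. Boeken, P. Forré, J. M. Mooij. Are Bayesian networks typically faithful? Preprint, 2024.
22. M. Falk, S. Yuzvinsky. Multinets, resonance varieties, and pencils of plane curves. *Compositio Math.* 143, 2007.
23. G. A. Dirac. A property of 4-chromatic graphs and some remarks on critical graphs. *J. London Math. Soc.* 27, 1952.
24. R. J. Duffin. Topology of series-parallel networks. *J. Math. Anal. Appl.* 10, 1965.

## A Proof of Theorem 1

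**Part 3.** Suppose that the rescaled equations in $S$ contain only the variables $z_T$, where $|T|=|S|$. At any solution in the chart, their $|S|$ gradients are independent and lie in the span of $dz_T$, so they span it. Thus, for $i\in S$ and $j\notin S$, the function $R_{ij}$ vanishes on a nonempty open subset of $\Omega$, and hence everywhere. So $S$ is closed and $W_S=\operatorname{span}dz_T$.

**Part 1.** Choose $\theta^\circ\in\Phi^{-1}(x^\circ)$ as the reference value in (3), so that $\pi_S(x^\circ)=x^\circ$. Define

$$y_i(x)=f_i(\pi_{\mathrm{an}(i)}(x),\theta_i^\circ).$$

Let $\sigma$ be a local section of $\Phi$ with $\sigma(x^\circ)=\theta^\circ$. Both $f_i(x,\sigma_i(x))$ and $f_i(\pi_{\mathrm{an}(i)}(x),\sigma_i(x))$ vanish identically. Subtracting their derivatives at $x^\circ$ gives $dy_i(x^\circ)=d_xf_i(x^\circ,\theta_i^\circ)$. The Jacobian of $y$ at $x^\circ$ is therefore $J(\theta^\circ)$, so $y$ maps a neighbourhood $U$ diffeomorphically onto a box around $0$.

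Let $S$ be closed and $i\in S$. Every $S$-leaf lies in an $\mathrm{an}(i)$-leaf, so $y_i$ is constant on it. Hence $W_S=\operatorname{span}dy_S$ on $U$. By Lemma 2, each slice $\{y_S=\text{const}\}$ of the box lies in a single $S$-leaf.

The zero set of $f_i(\cdot,\theta_i)$ is a union of $\mathrm{an}(i)$-leaves. Indeed, at any of its points we can extend $\theta_i$ to parameters that solve all equations in $\mathrm{an}(i)$. Define $\tilde f_i$ from $f_i$ by setting $y_k=0$ for $k\notin\mathrm{an}(i)$. Then $f_i$ and $\tilde f_i$ have the same zero set in $U\times\Theta_i$, and both have a nonzero gradient in $\theta_i$ there. Their quotient $\mu_i$ is therefore analytic and nowhere zero.

Since $\partial\tilde f_i/\partial y_i=1$ at $(0,\theta_i^\circ)$, pairing equation $i$ with $y_i$ is a perfect matching. By transitivity, the equations that reach $y_i$ lie in $\mathrm{an}(i)$. They form a self-contained set containing $i$. By part 3 this set is closed, so it equals $\mathrm{an}(i)$.

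**Part 2.** By transitivity, $S=\{i:j\not\preceq i\}$ is the largest closed set that omits $j$. If $h$ is insensitive to $j$, then Lemma 1 shows that it is sensitive only to equations in $S$. So $h\circ\Phi$ depends only on $\theta_S$. Hence $h$ is constant on the $S$-leaves, and on $U$ it is a function of $y_S$.

Conversely, if $h$ is a function of $y_S$ on $U$, then $dh\in W_S$ there. Thus $s_j=0$ on the open set $\Phi^{-1}(U)$, and hence everywhere.

If $dh(x^\circ)\neq0$, then $\partial h/\partial y_k\ne0$ at $x^\circ$ for some $k\in S$, and we may replace $y_k$ by $h$. The set $S$ remains self-contained, has $h$ among its variables, and omits $j$. ∎

## B Proof of Theorem 2

Since $\Phi$ is a surjective submersion, each $P_k$ has a density $p_k$. In an experiment, $p_k>0$ almost everywhere on $\mathcal X$.

**Part 1.** Let $S=\mathrm{an}(i)$ and $Y=\pi_S(X)$. By (3), $Y$ is a function of $\theta_S$. By Lemma 2, $X=\Phi(\sigma_S(Y),\theta_{F\setminus S})$ for a Borel section $\sigma$ of $\Phi$.

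The vector $\theta_{F\setminus S}$ is independent of $Y$ and has the same law in regimes $0$ and $i$. The conditional law of $X$ given $Y$ is therefore the same in both regimes. As $Y$ is a function of $X$, the ratio $r_i$ equals the corresponding ratio for the laws of $Y$. If $j\notin S$, then $Y$ has the same law in regimes $0$ and $j$, so $D_{ij}=0$.

**Parts 2 and 3.** Extend (4) to tuples of nonnegative densities, with $r_i=0$ where $p_0+p_i=0$. We proceed in five steps.

*Continuity.* The function $D_{ij}$ is continuous in total variation at every tuple with $P_j\ll P_0$. Along a convergent sequence, the densities $p_k$ converge in $L^1$, so the scores converge in $P_0$-measure. They are bounded by one, and dominated convergence applies.

*Analyticity.* Along a segment $(1-t)q+t\bar q$ we have

$$p_k^t=\sum_{l=0}^nt^l(1-t)^{n-l}p_{k,l},$$

with nonnegative integrable functions $p_{k,l}$. In a complex neighbourhood of $(0,1)$, all the coefficients $t^l(1-t)^{n-l}$ have argument between $-\pi/3$ and $\pi/3$. There, $|p_i^t|\le2\operatorname{Re}(p_0^t+p_i^t)$, and $p_0^t+p_i^t$ vanishes only where all $p_{0,l}$ and $p_{i,l}$ do. Thus $r_i^t(x)$ is holomorphic in $t$ and bounded by two. It follows that $D_{ij}$ is analytic on the open segment.

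*A tuple with $D_{ij}\neq0$.* Let $j\preceq i$ with $j\ne i$. Choose $(\theta',\theta)\in\Omega_i$ with $R_{ij}\ne0$ and common equilibrium $x_0$. Move $\theta_j$ slightly along $\nabla_{\theta_j}f_j$ to $\tilde\theta_j$. Let $x_1$ and $x_1'$ be the equilibria of $\theta$ and $\theta'$ after this replacement.

To first order, $x_1-x_0$ is a nonzero multiple of column $j$ of $J(\theta)^{-1}$. Since $R_{ij}\ne0$, it follows that $f_i(x_1,\theta_i')\ne0$. Both $x_0$ and $x_1'$ solve $f_i(\cdot,\theta_i')=0$, so $x_1\notin\{x_0,x_1'\}$.

Write $b[\eta]$ for a smooth density that is positive at $\eta$ and supported in a small ball around it. Put

$$q_i=b[\theta_i],\quad q_i'=b[\theta_i'],\quad q_j=\tfrac12\big(b[\theta_j]+b[\tilde\theta_j]\big),\quad q_j'=b[\theta_j],$$

and $q_k=q_k'=b[\theta_k]$ for all other $k$. Then

$$P_0=\tfrac12(\nu_0+\nu_1),\qquad P_i=\tfrac12(\nu_0'+\nu_1'),\qquad P_j=\nu_0,$$

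where $\nu_0,\nu_0',\nu_1,\nu_1'$ are concentrated near $x_0,x_0,x_1,x_1'$, respectively.

For small balls, $\nu_1$ and $P_i$ have disjoint supports, so $\int r_i\,d\nu_1=0$. Both $\nu_0$ and $\nu_0'$ have positive density near $x_0$. Hence $D_{ij}=\frac12\int r_i\,d\nu_0>0$. By continuity this persists after mixing a little of $q_i'$ into $q_i$. The tuple then belongs to the convex set $\mathcal C$ of tuples of smooth compactly supported densities with $q_k'\ll q_k$ for all $k$.

*A tuple with independent scores.* Let $\Phi(\theta^\circ)=x^\circ$. Take $q_i=b[\theta_i^\circ]$ with small radius $\varepsilon$, and $q_i'=c_i(1+f_i(x^\circ,\theta_i))q_i$ with a normalizing constant $c_i$. This tuple lies in $\mathcal C$. Its densities $p_k$ are smooth, $p_0(x^\circ)>0$, and

$$\frac{p_i(x)}{p_0(x)}=c_i\Big(1+\mathbb E_0\big[f_i(x^\circ,\theta_i)\mid X=x\big]\Big).$$

Given $X=x$ we have $f_i(x,\theta_i)=0$, and hence

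$$f_i(x^\circ,\theta_i)=-\big(J_i(\theta^\circ)+O(\varepsilon)\big)(x-x^\circ),$$

where $J_i$ is row $i$ of $J$. So $dr_i(x^\circ)$ is a nonzero multiple of $J_i(\theta^\circ)+O(\varepsilon)$. For small $\varepsilon$ these differentials are independent.

*Combining the conditions.* We have finitely many conditions: the inequalities $D_{ij}\ne0$, and the requirement that $p_0(x^\circ)>0$ and $r$ have an invertible Jacobian at $x^\circ$. Each holds for some tuple in $\mathcal C$.

A condition that holds at one end of a segment in $\mathcal C$ holds at all but countably many interior points. For $D_{ij}$ this follows from continuity and analyticity. For the last condition, $p_0^t(x^\circ)$ stays positive and the Jacobian determinant is a nonzero rational function of $t$. Successive mixing therefore gives $q^*\in\mathcal C$ satisfying all the conditions.

The same argument applies to the segment from any experiment $q$ to $q^*$, with smoothness of $q$ needed only for the last condition. This proves part 3. Letting $t\to0$ gives density in part 2, and continuity gives openness. ∎

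## C Proof of Theorem 3

Let $E$ be the edge set of $H$. Let $L\subseteq\mathbb R^E$ be the space of *flows*, that is, vectors with equal inflow and outflow at each vertex. Its orthogonal complement consists of the *tensions*, the differences along edges of functions on the vertices. Products of vectors in $\mathbb R^E$ are taken entrywise, and $1_Q$ is the indicator of $Q\subseteq E$. "Generic" means outside a proper algebraic subset.

Every positive $x$ and positive flow $w$ occur together at an equilibrium, for exactly one choice of rate constants. The linear combinations of the equilibrium equations are $\sum_em_ek_ex^{a_e}=0$ with $m\in L^\perp$. The gradient of such an equation with respect to $\log x$ is

$$T_w(m)=\sum_em_ew_ea_e.$$

Let $u_o$ be the exponent vector of the monomial $X_o$. Positive flows exist and form an open subset of $L$. Regularity thus means that, for generic $w\in L$, no nonzero tension $m$ has $T_w(m)$ supported on the input coordinates. In particular, $T_w$ is injective on $L^\perp$. Insensitivity means that

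$$u_o\in T_w(L^\perp)\quad\text{for generic }w\in L.\tag{7}$$

For an edge set $Q$, consider the bilinear form $B_Q(w,m)=\sum_{e\in Q}w_em_e$ on flows and tensions. We call $Q$ a *port* if $B_Q$ has rank at most one. The following lemma uses the series-parallel reduction of electrical networks [24].

**Lemma 3.** *Let $w$ be a flow and $m$ a tension on a multigraph with no $K_4$ minor. Suppose that $B_Q(w,m)\ne0$ for every nonempty proper subset $Q$ of the edges that is a port. If $\delta w$ is a flow and $\delta m$ is a tension, then $\delta$ is constant.*

*Proof.* We use induction on the number of edges, the case of one edge being trivial. Single edges are ports, so $w_em_e\ne0$ for all $e$. There are thus no loops and no vertices of degree one, and we discard isolated vertices.

Every simple graph of minimum degree at least three has a $K_4$ minor [23]. So there are two edges $e,e'$ that are parallel or meet at a vertex of degree two. Orient them in the same direction, changing the signs of their flows and tensions as needed. In the parallel case, every tension takes the same value on both. In the series case, every flow does. Either way, $\delta_e=\delta_{e'}$.

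Replace them by one edge, adding their flows in the parallel case and their tensions in the series case. This maps flows and tensions linearly to those of the smaller graph, and commutes with multiplication by $\delta$. It preserves $B_Q$ whenever $Q$ contains both edges or neither. Each port of the smaller graph therefore comes from a port of the original one, and the induction hypothesis applies. ∎

**Proof of part 1.** Consider the multigraphs on the edge set $E$ that have no $K_4$ minor, and whose flow space $L'$ contains $L$ and satisfies (7) in place of $L$. The graph $H$ is one of them. Choose one, $H'$, with $\dim L'$ maximal.

Since $L'^\perp\subseteq L^\perp$, the map $T_w$ is injective on $L'^\perp$ for some $w\in L'$, and hence for generic $w\in L'$. There is thus a unique tension $m(w)\in L'^\perp$, rational in $w$, with

$$T_w(m(w))=u_o.\tag{8}$$

A *block* of $H'$ is a minimal nonempty edge set $P$ with $1_PL'\subseteq L'$. The blocks partition $E$, and the flow and tension spaces are the direct sums of those of the blocks.

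We claim that $B_Q(w,m(w))\not\equiv0$ for every port $Q$ of $H'$ that is a nonempty proper subset of a block. By minimality of the block, $B_Q\ne0$. So $B_Q(w,m)=c(w)v(m)$ with nonzero linear forms $c$ and $v$.

Suppose that $v(m(w))\equiv0$. Then $m(w)$ is orthogonal to

$$L''=L'+1_QL'=1_QL'\oplus1_{E\setminus Q}L'.$$

This is the flow space of the disjoint union of the contractions $H'/(E\setminus Q)$ and $H'/Q$, which has no $K_4$ minor. Its dimension is $\dim L'+1$, because $1_Qw\in L'$ if and only if $c(w)=0$.

Put $\gamma_t=t1_Q+1_{E\setminus Q}$. The map $(t,w)\mapsto\gamma_tw$ from $\mathbb R\times L'$ to $L''$ is a submersion at $(1,w)$ whenever $c(w)\ne0$. Moreover, $\gamma_t^{-1}m(w)\in L''^\perp$ and

$$T_{\gamma_tw}\big(\gamma_t^{-1}m(w)\big)=u_o.$$

So (7) holds for $L''$ on an open set, and therefore generically. This contradicts maximality and proves the claim.

Now fix a generic $w\in L'$ and write $m=m(w)$. Let $\xi$ be orthogonal to $T_w(L'^\perp)$, and put $\delta_e=\langle a_e,\xi\rangle$. Then $\delta w\in L'$.

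Differentiate (8) in a direction $w'\in L'$ and take the inner product with $\xi$. The term containing the derivative of $m$ vanishes, which leaves $\sum_e\delta_em_ew_e'=0$. Hence $\delta m\in L'^\perp$. By the claim and Lemma 3, $\delta$ is constant on each block. Thus $\xi$ is orthogonal to

$$\Delta=\operatorname{span}\{a_e-a_{e'}:e,e'\text{ in the same block}\}.$$

This proves $\Delta\subseteq T_w(L'^\perp)$. The reverse inclusion holds because $B_P=0$ for each block $P$. Therefore $\Delta$ contains $u_o$ and has dimension $d=\dim L'^\perp$.

Choose a basis of $L'^\perp$ whose members are each supported in one block. It gives $d$ independent constant combinations of the equilibrium equations. Divide each by a monomial $x^{a_e}$ from its block, so that all remaining exponents lie in $\Delta$. Finally, choose a basis of $\Delta$ that contains $u_o$, and extend it to a basis of the whole exponent space. The corresponding monomials are the required variables. ∎

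**Proof of part 2.** First consider the bridge of Section 5.2. Differentiating (6) along flows shows that

$$m(w)=(-w_4,\ w_6,\ -w_5,\ -w_1,\ -w_3,\ w_2)/(w_2w_6)$$

is a tension, and (6) gives $T_w(m(w))=u_Y$. We use two properties of this network.

- As $w$ varies, the vectors $m(w)$ span all three dimensions of the tension space, since the numerator is an injective linear function of $w$.
- The image of $T_w$ is a hyperplane in the exponent space of $(I,A,B,Y)$ that varies with $w$. Indeed, it is orthogonal to $d\log x/d\log I$, and $d\log B/d\log I=w_5/w_1$ is not constant.

Now let $H$ have a $K_4$ minor. Partition its vertices into four connected, pairwise adjacent classes, and identify them with the vertices of the bridge. Spanning trees of the classes have $n-3$ edges in total.

Call three of the concentrations $A,B,Y$, and use each of the other $n-3$ as the monomial of one tree edge. Give the remaining edges inside classes the monomial $1$. Give each edge between classes the monomial of the corresponding edge of the bridge.

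Let $M_0$ be the space of tensions that vanish on the trees. It is a copy of the tension space of the bridge. On it, $T_w$ agrees with the map of the bridge at the net flows between classes. These net flows range over all flows of the bridge, so (7) holds for $Y$.

For generic $w$, suppose that $T_w(m)$ is a multiple of $u_I$. The coordinates assigned to tree edges force $m\in M_0$, and regularity of the bridge then gives $m=0$. The kinetics are therefore regular.

Suppose that a rewriting reveals $Y$, and fix a point $x$ in its domain. At $x$, its coefficients span a $d$-dimensional space $M$ of tensions. The gradients of its $d$ variables with respect to $\log x$ span a $d$-dimensional space $\Delta$ that contains $u_Y$. Neither space depends on the rate constants. All positive flows occur at $x$, so $T_w(M)\subseteq\Delta$ for all $w\in L$. For generic $w$, injectivity gives equality.

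It follows that $m(w)\in M$ for generic $w$, so $M_0\subseteq M$ by the first property. By the second, $\Delta$ contains two different hyperplanes of the exponent space of $(I,A,B,Y)$. Hence $u_I\in\Delta=T_w(M)$, which contradicts regularity. ∎
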